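\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,cite}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Share}{\mathsf{Share}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\pk}{\mathsf{pk}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\Nin}{N^{\mathrm{in}}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Short Privacy Proof for Faithful Average Consensus\\
with Mask-Private Encryption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the average consensus mechanism of Teranishi, Kogiso, and Tanaka is private against semi-honest agents that do not collude with the supervisor.
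One simulator covers the whole protocol and every coalition of agents, and no composition theorem is used.
Besides semantic security, the proof requires a weak form of circuit privacy of the homomorphic encryption, which we call mask privacy.
The original theorem omits this condition, and a counterexample shows that it is false without it.
For a fixed plaintext modulus, we also derive mask privacy from the conclusion of that theorem.
The proof therefore covers every encryption scheme for which the original theorem is true.
\end{abstract}

\section{Introduction}

Average consensus lets the agents of a network compute the mean of their initial states by repeatedly combining the states of their neighbors.
Run in the clear, it exposes those states, and a self-interested agent may try to bias the result.
Teranishi, Kogiso, and Tanaka~\cite{TKT} proposed a protocol in which both the iteration and a tax meant to discourage manipulation are computed on ciphertexts.
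Their main theorem~\cite[Theorem~1]{TKT} states that a semi-honest coalition smaller than the minimum in-degree learns only its own inputs and outputs.

The argument in~\cite{TKT}, which is the only one we know of, builds one simulator for a consensus step and another for the decision and tax.
It specifies both message by message, and it applies a composition theorem~\cite{Canetti} twice.
We observe that the consensus steps and the tax are all masked sums, so they can be treated together.
Our simulator evaluates the formulas of the protocol itself, with the data of honest agents set to zero and their total contribution moved into the masks.

The ingredients of this argument are known.
Masks that sum to zero appear in~\cite{Chaum}, and simulating honest inputs by others with the same sum is standard in secure aggregation~\cite{Bonawitz}.
The tax simulator of~\cite{TKT} also uses that idea.
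Such masks were combined with encrypted weights in~\cite{ASP,AP}, and the approach was extended to polynomials in~\cite{HTM}.
The closest analysis is~\cite{AP}, which proves a game-based privacy property for weighted sums under Paillier encryption.
It is also well known that semantic security does not hide from the \emph{key holder} how a ciphertext was computed.
That is the purpose of circuit privacy~\cite{Gentry,DS}, and our mask privacy is a special case of this notion.

The contributions of this paper are the following.
1)~For semantically secure and mask-private additively homomorphic encryption, we prove the privacy of the unmodified protocol by a single simulation.
As in~\cite{TKT}, the parties are semi-honest and the supervisor does not collude, but we need no bound on coalition size and no minimum in-degree.
2)~For a fixed plaintext modulus, we show that the conclusion of~\cite[Theorem~1]{TKT} implies mask privacy, so the added hypothesis cannot be weakened.
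3)~We show by example that semantic security alone, which is all that~\cite{TKT} assumes, is insufficient.

Section~\ref{sec:problem} defines the computation, and Section~\ref{sec:prelim} fixes the cryptographic notions.
Section~\ref{sec:privacy} recalls the protocol and proves its privacy.
Section~\ref{sec:necessity} proves the converse.
Section~\ref{sec:examples} gives schemes with and without mask privacy, and Section~\ref{sec:conclusions} concludes.

\section{Problem Setting}
\label{sec:problem}

Let $G=(V,E)$ be a strongly connected, balanced digraph without loops on the agents $V=\{1,\dots,N\}$, $N\ge2$, and let $\Nin_i=\{j\mid(i,j)\in E\}$.
The graph, a horizon $n\ge1$, an odd prime $q$, and rational scales $\Delta_w,\Delta_x>0$ are fixed and public.
Agent~$i$ holds a rational type $\theta_i=x_i(0)$ and weights $w_{ij}$, $j\in\Nin_i$.
The weights are positive integer multiples of $\Delta_w$ with sum less than one.
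Put $w_{ii}=-\sum_{j\in\Nin_i}w_{ij}$ and $\tilde w_{ij}=w_{ij}/\Delta_w\bmod q$.

We number the consensus rounds $k=0,\dots,n-1$ and treat the tax as round $n$.
In round $k$, agent~$i$ is to obtain
\begin{equation}
\sigma_i(k)=\sum_{j\in J_i(k)}c_{ij}(k)\,z_j(k)\in\Z_q .
\label{eq:sum}
\end{equation}
For $k<n$, we take $J_i(k)=\Nin_i$, $c_{ij}(k)=\tilde w_{ij}$, and
\[
z_j(k)=\lfloor x_j(k)/\Delta_x\rceil\bmod q,
\]
where $\lfloor\cdot\rceil$ denotes rounding.
For the tax, we take $J_i(n)=V\setminus\{i\}$, $c_{ij}(n)=1$, and
\[
z_j(n)=\lfloor(x_j(n)-\theta_j)^2/\Delta_x\rceil\bmod q .
\]
Let $\delta=\lfloor x_1(n)/\Delta_x\rceil\bmod q$, and let $[a]_q$ be the representative of $a\in\Z_q$ in $(-q/2,q/2)$.
The states, decisions, and taxes are
\begin{equation}
\begin{gathered}
x_i(k+1)=(1+w_{ii})x_i(k)+\Delta_w\Delta_x[\sigma_i(k)]_q,\\
d_i=\Delta_x[\delta]_q,\qquad t_i=\Delta_x[\sigma_i(n)]_q,
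\end{gathered}
\label{eq:outputs}
\end{equation}
where $k<n$.
The input of agent~$i$ consists of its weights, its type, and a secret key $\sk_i$.
The functionality $F$ returns $(\{x_i(k)\}_{k=0}^n,d_i,t_i)$ to agent~$i$.
This is the functionality of~\cite[Theorem~1]{TKT}, with the rounding and modular reduction performed by the protocol written out.

\paragraph{Computation model}
A supervisor with no input or output hands out encrypted masks in advance.
The agents then use point-to-point messages and broadcasts.

\paragraph{Security model}
All parties follow the protocol.
The adversary is either a fixed coalition $C\subseteq V$ or the supervisor alone.
Agents outside $C$ are called honest.
Incentive compatibility is a separate claim of~\cite{TKT} and is not considered here.

\section{Multi-party Computation and Encryption}
\label{sec:prelim}

\subsection{Secure multi-party computation}

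Let $\lambda$ be the security parameter, and let inputs have length polynomial in $\lambda$.
We write $X\approx Y$ if every polynomial-size distinguisher has negligible advantage between $X$ and $Y$.
The key pairs $(\pk_i,\sk_i)$ are generated independently at random, and probabilities include this choice.
A distinguisher may depend on all other inputs.
The \emph{view} of a set of parties comprises the public data, including all public keys, and the inputs, coins, and incoming messages of those parties.

\begin{definition}[Privacy~\cite{Goldreich}]
A protocol for $F$ is \emph{private against} a set of parties if a probabilistic polynomial-time simulator, given $1^\lambda$, the public data, and the inputs and outputs of that set, produces a distribution indistinguishable from its view for all inputs.
It is \emph{$h$-private} if this holds for the supervisor and for every $C\subseteq V$ with $|C|<h$.
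\end{definition}

\subsection{Homomorphic encryption and secret sharing}

An additively homomorphic scheme over $\Z_q$ has efficient algorithms $\Gen$, $\Enc$, and $\Dec$, together with an efficient public operation $\oplus$, possibly randomized, that adds the plaintexts of two ciphertexts.
We write $W\odot z$ for the $z$-fold sum of $W$.
For $z=0$, any fixed efficient rule yielding a ciphertext of zero may be used, such as $W\odot q$.
As in~\cite{TKT}, the ciphertexts formed in the protocol are assumed to decrypt correctly.
We use semantic security in its indistinguishability form~\cite{Goldreich}: for all $m\in\Z_q$,
\begin{equation}
(\pk,\Enc(m))\approx(\pk,\Enc(0)),
\label{eq:semantic}
\end{equation}
where $(\pk,\sk)\gets\Gen(1^\lambda)$ and encryption is under $\pk$.

The next condition says that even the key holder cannot tell whether a value came from the operand or from the mask added to it.

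\begin{definition}[Mask privacy]
A scheme is \emph{mask private} if, for all $w,z,s\in\Z_q$,
\begin{align}
&(\pk,\sk,r,\,W\odot z\oplus\Enc(s))\notag\\
&\qquad\approx(\pk,\sk,r,\,W\odot0\oplus\Enc(s+wz)),
\label{eq:mask1}\\
&(\pk,\sk,\,\Enc(z)\oplus\Enc(s))\notag\\
&\qquad\approx(\pk,\sk,\,\Enc(0)\oplus\Enc(s+z)).
\label{eq:mask2}
\end{align}
Here $W$ is the encryption of $w$ with uniform coins $r$, and all other coins are fresh and hidden.
\end{definition}

For a nonempty finite set $J$, let $\Share(m,J)$ be the uniform distribution on the vectors in $\Z_q^J$ whose entries sum to $m$.
Adding a fixed vector with sum $m$ maps the zero-sum vectors bijectively onto this set.
It therefore turns $\Share(0,J)$ into $\Share(m,J)$.

\section{Privacy of the Distributed Mechanism}
\label{sec:privacy}

Let $\Pi$ be Protocol~2 of~\cite{TKT}, including its call to Protocol~1 there.
The supervisor independently draws masks $(s_{ij}(k))_j\gets\Share(0,J_i(k))$ for each $i\in V$ and $0\le k\le n$.
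With $\Enc_i$ denoting encryption under $\pk_i$, the messages and their routes are
\begin{equation}
\begin{aligned}
S_{ij}(k)&=\Enc_i(s_{ij}(k)), && 0\to j,\\
W_{ij}&=\Enc_i(\tilde w_{ij}), && i\to V,\\
M_{ij}(k)&=W_{ij}\odot z_j(k)\oplus S_{ij}(k), && j\to i,\\
M_{ij}(n)&=\Enc_i(z_j(n))\oplus S_{ij}(n), && j\to V,\\
D_i&=\Enc_i(\delta), && 1\to V,
\end{aligned}
\label{eq:messages}
\end{equation}
where party $0$ is the supervisor and $k<n$ in the third line.
Agent~$i$ adds the decryptions of $M_{ij}(k)$ over $j\in J_i(k)$ to obtain $\sigma_i(k)$, decrypts $D_i$ to obtain $\delta$, and applies~\eqref{eq:outputs}.

\begin{assumption}
\label{asm:scheme}
The encryption scheme is additively homomorphic over $\Z_q$ and semantically secure.
\end{assumption}

Under this assumption, \cite[Theorem~1]{TKT} asserts that $\Pi$ is $h$-private for $h=\min_i|\Nin_i|$ whenever $h\ge3$.
We prove the following.

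\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{asm:scheme} holds and the scheme is mask private.
Then $\Pi$ is private against every semi-honest coalition $C\subseteq V$ and against the supervisor alone.
In particular, it is $h$-private for $h=\min_i|\Nin_i|$.
\end{theorem}

\begin{proof}
The supervisor has no incoming messages, so its view is simulated by drawing its coins.

Fix $C\subseteq V$ and the weights and types.
These determine $\tilde w$, $z$, and $\delta$.
Let $\Run(\tilde w,z,s)$ evaluate~\eqref{eq:messages} with fresh coins and return the public data and the inputs, coins, and incoming messages of $C$.
This procedure never decrypts, and it is defined for arbitrary arrays over $\Z_q$.
On the true arrays, it returns the real view.

\emph{Simulator:}
The inputs and outputs of $C$ give $\tilde w_{ij}$ and $z_i(k)$ for $i\in C$.
Solving~\eqref{eq:outputs} gives $\delta$ and $\sigma_i(k)$ for $i\in C$.
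The simulator can therefore compute
\[
\rho_i(k)=\sigma_i(k)-\sum_{j\in J_i(k)\cap C}c_{ij}(k)z_j(k),\qquad i\in C,
\]
and it sets $\rho_i(k)=0$ for $i\notin C$.
It forms $\hat w$ and $\hat z$ from $\tilde w$ and $z$ by putting zero in place of the honest entries, namely $\tilde w_{ij}$ and $z_i(k)$ for $i\notin C$.
It independently draws $(\hat s_{ij}(k))_j\gets\Share(\rho_i(k),J_i(k))$ and outputs $\Run(\hat w,\hat z,\hat s)$.

\emph{Indistinguishability:}
For $i\in C$, $\rho_i(k)$ is the sum of the honest terms in~\eqref{eq:sum}.
Hence the simulated masks have the same distribution as
\[
\hat s_{ij}(k)=
\begin{cases}
s_{ij}(k)+c_{ij}(k)z_j(k), & i\in C,\ j\notin C,\\
s_{ij}(k), & \text{otherwise.}
\end{cases}
\]
Couple them in this way and fix $s$.
Then $\Run(\tilde w,z,s)$ and $\Run(\hat w,\hat z,\hat s)$ differ only as follows.

1) Under a key $\pk_i$ with $i\in C$, only $S_{ij}(k)$ and $M_{ij}(k)$ with $j\notin C$ change.
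The former goes to an honest agent and enters the view only through the latter.
The two versions of $M_{ij}(k)$ are the two sides of~\eqref{eq:mask1} if $k<n$, and of~\eqref{eq:mask2} if $k=n$.

2) Under a key $\pk_i$ with $i\notin C$, the masks do not change, and $C$ does not receive $M_{ij}(k)$ for $k<n$.
What remains is that $W_{ij}$, and $\Enc_i(z_j(n))$ for $j\notin C$, become encryptions of zero.
Neither their coins nor $\sk_i$ is in the view, so~\eqref{eq:semantic} applies.

Make these at most $(n+1)N^2$ replacements one at a time.
At each step, a distinguisher that knows the weights, types, and $s$ can build the whole view from the tuple in~\eqref{eq:semantic}, \eqref{eq:mask1}, or~\eqref{eq:mask2} by sampling the other keys and coins.
Each step thus has negligible advantage.
Summing over the steps and averaging over the finitely many $s$ completes the proof.
\end{proof}

\begin{remark}
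Deleting round $n$ and the messages $D_i$ from the proof gives the privacy of the consensus protocol alone~\cite[Lemma~1]{TKT}, under the hypotheses of Theorem~\ref{thm:main}.
If the supervisor relays the broadcasts, its view is simulated by setting $\tilde w$, $z$, and $\delta$ to zero.
This follows from~\eqref{eq:semantic}, since it holds no secret key.
\end{remark}

\begin{remark}
Simulation does not limit what the outputs themselves reveal.
The bound $|C|<\min_i|\Nin_i|$ remains useful for that purpose, because it leaves at least two honest terms in each sum $\sigma_i(k)$ with $i\in C$.
\end{remark}

\section{Necessity of Mask Privacy}
\label{sec:necessity}

Step~4 of each simulator in~\cite{TKT} alters ciphertexts that the coalition can decrypt, and semantic security does not justify such a change.
The next result shows that every proof needs mask privacy.

\begin{proposition}
\label{prop:converse}
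Fix an additively homomorphic scheme over $\Z_q$.
Let $G$ be the complete digraph on four agents, and let $n=1$.
If $\Pi$ is private against $C=\{1\}$ for all scales $\Delta_w,\Delta_x$, then the scheme is mask private.
\end{proposition}

\begin{proof}
Fix $w,z,s\in\Z_q$, and represent $w$ and $z$ in $\{1,\dots,q\}$.
Set $w_{ij}=1/4$ for all $i\ne j$, and compare the types
\[
\theta=(0,z,0,-z),\qquad\theta'=(0,0,z,-z).
\]
They differ by exchanging agents~$2$ and~$3$, which changes neither the input nor the output of agent~$1$.
Its two views are therefore indistinguishable from the same simulated view, and hence from each other.

For~\eqref{eq:mask1}, take $k=0$, $\Delta_w=1/(4w)$, and $\Delta_x=1$, so that $c_{12}(k)=w$.
For~\eqref{eq:mask2}, take $k=1$, $\Delta_w=1/4$, and $\Delta_x=z$, so that $c_{12}(k)=1$ and~\eqref{eq:outputs} gives $x_i(1)=0$ for all $i$.
In both cases, $z_2(k)$ equals $z$ under $\theta$ and $0$ under $\theta'$.

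The view contains $\pk_1$, $\sk_1$, the coins $r$ of $W_{12}$, and $M_{12}(k)$.
Consider the event that $M_{12}(k)$ decrypts to $s+c_{12}(k)z$.
It means $s_{12}(k)=s$ under $\theta$, and $s_{12}(k)=s+c_{12}(k)z$ under $\theta'$.
The mask $s_{12}(k)$ is uniform and independent of the keys and encryption coins.
So the event has probability $1/q$ in both executions, and conditioning on it yields the two sides of the desired relation.

Given a distinguisher with advantage $\varepsilon$ for that relation, test the event using $\sk_1$.
Run the distinguisher if the event occurs, and output $0$ otherwise.
This separates the two views with advantage $\varepsilon/q$.
Since $q$ is fixed, $\varepsilon$ is negligible.
\end{proof}

The graph in Proposition~\ref{prop:converse} has $h=3$, so these instances fall under~\cite[Theorem~1]{TKT}.
Consequently, for a scheme satisfying Assumption~\ref{asm:scheme}, the conclusion of that theorem holds for all graphs, horizons, scales, and inputs that it admits \emph{if and only if} the scheme is mask private.

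\section{Examples}
\label{sec:examples}

\paragraph{A mask-private scheme}
Benaloh's scheme with prime block size $q$~\cite{Benaloh,FLA} is semantically secure under the prime residuosity assumption.
It encrypts $m$ as $g^mu^q\bmod P$, where $(g,P)$ is the public key and $u$ is uniform in $\Z_P^\ast$.
The operation $\oplus$ is multiplication.
Multiplying any ciphertext $g^mv^q$ by a fresh $\Enc(s)$ gives $g^{m+s}(uv)^q$, and $uv$ is uniform for every $v\in\Z_P^\ast$.
The product is thus a fresh encryption of $m+s$, and~\eqref{eq:mask1} and~\eqref{eq:mask2} hold with identical distributions.

\paragraph{A counterexample to the original statement}
Take any scheme satisfying Assumption~\ref{asm:scheme} with $q\ge29$.
Append the tag $1\in\Z_q$ to every fresh ciphertext, let $\oplus$ add the tags, and let decryption ignore them.
Assumption~\ref{asm:scheme} still holds.
Use the complete digraph on four agents with $n=1$, $w_{ij}=\Delta_w=1/4$ for $i\ne j$, and $\Delta_x=1$.
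The types $(0,1,2,-3)$ and $(0,2,1,-3)$ both give
\[
x_1(0)=x_1(1)=d_1=0,\qquad t_1=14,
\]
without rounding error or overflow.
However, $M_{12}(0)$ has tag $2$ in the first execution and tag $3$ in the second.
No simulator for agent~$1$ can match both.

\paragraph{Lattice-based schemes}
Suppose that $\oplus$ ends with a sanitization step~\cite{DS}, meaning that its output distribution is determined, up to negligible statistical distance, by the keys and the plaintext.
Then mask privacy holds, because the two sides of each relation have the same plaintext.
We make no such claim for plain learning-with-errors encryption, the example named in~\cite{TKT}.
There, the key holder can recover both the noise $e$ of $W$ and the noise $ze+e'$ of $W\odot z\oplus\Enc(s)$, which together may reveal information about $z$.

\section{Conclusions}
\label{sec:conclusions}

We proved the semi-honest privacy of the protocol of~\cite{TKT} by moving the contributions of honest agents into the masks.
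The argument applies to every coalition of agents, provided that the supervisor does not collude and the encryption is semantically secure and mask private.
For a fixed plaintext modulus, mask privacy is exactly the condition that the original theorem lacks.

\end{document}
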